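# A relative isolation lemma and the curvature of the noisy central path

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic interior-point methods track a *noisy central path*, on which the gradient is perturbed but the constraints are exact. Their Newton steps are useful when this path stays close to its tangent lines, yet central paths can turn exponentially often. We ask whether the noise itself straightens the path, and show that it does. For a smooth convex objective and $m$ linear constraints, however degenerate, each slack turns at most once, up to polynomial factors. The expected Sonnevend curvature is $O(m\log\kappa)$, where $\kappa$ bounds only the size of the problem and the scale of the noise, and this is optimal up to the logarithm. For linear programs, the expected Euclidean total curvature is polynomial. For quadratic programs, including the Lasso, the path can be followed to its exact endpoint in a nearly linear number of iterations.

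## 1 Introduction

Carbonetto, Schmidt and de Freitas [4] proposed running a primal-dual interior-point method on noisy gradients over an exactly known feasible set. To explain its stability they introduced the noisy central path, and argued that a Newton step makes progress whenever the tangent line approximates that path well. Their convergence claim has since been scrutinized [6], and we do not use it. The premise about the tangent line seems to have gone unexamined. *How straight is the noisy central path?*

There is reason for pessimism. The conjecture that central paths have total curvature $O(m)$ [9] was refuted by examples with exponentially many turns [1]. The positive results either depend on a condition number of the constraint matrix [14, 19] or randomize the constraints [8, 11, 18]. Gradient noise does nothing to the constraints. If two facets are $10^{-1000}$ apart, they stay that far apart, and the path must resolve the difference.

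Our main contribution is to show that gradient noise is nevertheless enough. We prove a nearly linear, nearly tight bound on the curvature that governs tangent steps, with no dependence on bit size or on any condition number of the constraint matrix (Sec. 4). We are aware of no earlier polynomial bound in this model, for this curvature or the Euclidean one. The key is an isolation lemma that controls each slack *relative to its own size*, however small that is. We then draw consequences for path following and $L_1$ regularization (Sec. 5).

## 2 Overview of results

We consider the problem

$$\text{minimize } f_\varepsilon(x)\equiv f(x)+\varepsilon^Tx\quad\text{over } K=\{x\in\mathbb R^n: Ax\le b\},\tag{1}$$

where $A$ has rows $a_1^T,\dots,a_m^T$ and $\varepsilon$ is one draw of the gradient noise. Write $s(x)=b-Ax$ for the slacks. The noisy central path consists of the solutions $(x,s,z)$, with $s=s(x)>0$, of

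$$\nabla f(x)+\varepsilon+A^Tz=0,\qquad sz=\mu\mathbf 1\qquad(\mu>0).\tag{2}$$

Operations on vectors are component-wise and norms are Euclidean. A dot denotes differentiation in $\log\mu$.

Let $p=\dot s/s$ and $q=\dot z/z$. A tangent step from $\mu$ to $(1-h)\mu$ arrives at

$$(s-h\dot s)(z-h\dot z)=(1-h)\mu\mathbf 1+h^2\mu\,pq.$$

So the length of an accurate tangent step scales like $\|pq\|^{-1/2}$. This motivates the curvature integral of Sonnevend, Stoer and Zhao [17],

$$\mathcal I=\int_0^1\|pq\|^{1/2}\,\frac{d\mu}{\mu}.\tag{3}$$

The upper limit matters little: by (6) below, an interval $[1,\mu_0]$ adds at most $\sqrt m\log\mu_0$.

Let $s^\star$ be the slacks at the solution. We show that, with high probability, every $s_i(\mu)$ is within a polynomial factor of $s_i^\star+\mu$ (Proposition 1). Each slack thus falls linearly, turns, and levels off. From this we deduce the bound on $\mathcal I$ (Proposition 2), the Euclidean bound (Proposition 3), and the iteration count (Proposition 4).

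## 3 Background on central paths

For linear programs, Monteiro and Tsuchiya [14] bounded the Sonnevend curvature by $O(m^{3.5}\log(\bar\chi^*+m))$. The condition number $\bar\chi^*$ can be arbitrarily large under our assumptions. Dedieu, Malajovich and Shub [8] obtained Euclidean total curvature $O(n)$ on average over the bounded cells of an arrangement, which says little about a given cell. More recent methods have iteration counts governed by the number of line segments needed to track the path [2, 7]. That number is exponential in the worst case.

We need a few standard facts. Let $x^\star$ solve (1) with multipliers $z^\star$, and let $g(x)=f_\varepsilon(x)-f_\varepsilon(x^\star)$. Convexity gives $z^{\star T}s(x')\le g(x')$ for $x'\in K$. At a point of the path, it also gives

$$z^Ts(x')=m\mu+\nabla f_\varepsilon(x)^T(x'-x)\le m\mu+g(x')-g(x).\tag{4}$$

Taking $x'=x^\star$, we obtain

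$$g(x)\le m\mu,\qquad z^Ts^\star+z^{\star T}s\le m\mu,\qquad s_i\ge s_i^\star/m.\tag{5}$$

Differentiating (2), with $H=\nabla^2f(x)$, gives $A^T\dot z=-H\dot x$ and

$$p+q=\mathbf 1,\qquad \mu\,p^Tq=\dot x^TH\dot x\ge0,\qquad \|p\|^2+\|q\|^2+2p^Tq=m.\tag{6}$$

Two further facts hold when $f$ is quadratic or linear. With primes denoting $d/d\mu$, the vectors $p_2=\mu^2s''/s$ and $q_2=\mu^2z''/z$ satisfy $p_2+q_2=-2pq$, $p_2^Tq_2\ge0$ and $\dot p=(p_2-q_2)/2$. Hence

$$\|p_2\|\le2\|pq\|,\qquad\|\dot p\|\le\|pq\|.\tag{7}$$

The matrix $G=H/\mu+A^TS^{-2}A$, where $S=\operatorname{diag}(s)$, defines the Dikin ellipsoid, and

$$v^TGv\le1\ \Longrightarrow\ x\pm v\in K\ \text{ and }\ g(x\pm v)\le(m+\sqrt m+\tfrac12)\mu\le3m\mu.\tag{8}$$

## 4 Analysis of curvature

### 4.1 One turn per constraint

**Assumptions:** The following hold for some $\kappa\ge\max\{2,m,n\}$.

1. **Smoothness:** $f$ is convex and $C^2$ on $\mathbb R^n$, with $\nabla^2f\preceq I$ and $\|\nabla f(0)\|\le\kappa$.
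2. **Interior:** $\|a_i\|=1$ and $b_i\ge1$ for all $i$, so $K$ contains the unit ball.
3. **Bounded solutions:** Either $\|x\|\le\kappa$ on $K$, or $\nabla^2f\succeq I/\kappa$.
4. **Noise:** $E\|\varepsilon\|\le\kappa$. Any Borel set that meets every line of some fixed direction in length at most $\ell$ has probability at most $\kappa\ell$.

The unit constants are normalizations. The second part of Assumption 4 holds for any Gaussian with covariance at least $\kappa^{-2}I$. Constraints may be redundant or arbitrarily close to dependent.

Fix $\alpha\in(0,1)$ and put

$$Y=4\kappa/\alpha,\qquad M=Y^8,\qquad\delta=2^{-m}Y^{-2}.$$

All constants hidden in $O(\cdot)$ are absolute.

**Proposition 1 (relative isolation):** With probability at least $1-\alpha$, the solution $x^\star$ is unique, $g(0)\le M$, and the following hold for all $x\in K$ and all $i$.

(a) There is a multiplier $z^\star$ supported on a linearly independent set $B$ of active constraints, with $z_j^\star\ge\delta$ for $j\in B$. If $P$ is the orthogonal projector onto $\ker A_B$, then

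$$s_i^\star\ge\delta\|Pa_i\|,\qquad\delta\|(I-P)(x-x^\star)\|\le z^{\star T}s(x).$$

(b) $\|x-x^\star\|\le M\big(g(x)+\sqrt{g(x)}\big)$.

(c) $|s_i(x)-s_i^\star|\le Mg(x)+\sqrt{Ms_i^\star g(x)}$.

**Proof:** Appendix A.

We call this the *good event*. Part (a) is a union bound in the tradition of isolation lemmas [3, 15], and (b) quantifies the generic quadratic growth of [10]. Part (c) is the new ingredient. Its constant is polynomial, although it is proved using the exponentially small $\delta$.

On the good event, (4) with $x'=0$ gives

$$z_i\le m\mu+M.\tag{9}$$

Combining (5), (9) and (c), we get the promised shape:

$$\frac{s_i^\star+\mu}{3M}\le s_i(\mu)\le2M^2(s_i^\star+\mu)\qquad(0<\mu\le1).\tag{10}$$

In particular, $z_i$ varies by a factor of at most $12M^3$ on $s_i^\star\le\mu\le1$. So does $s_i$ on $\mu\le\min\{1,s_i^\star\}$.

### 4.2 The Sonnevend curvature

**Proposition 2:** On the good event, $\mathcal I=O(m\log M)$. Consequently,

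$$E\,\mathcal I=O(m\log\kappa).$$

For every $m\ge3$, there is a problem with $\kappa=m$ and $E\,\mathcal I=\Omega(m)$.

**Proof:** As in [2, 19], we separate the slacks that are still falling from those that have settled. Let $N=N(\mu)=\{i:s_i^\star<\mu\}$, let $J$ be its complement, and put $\nu=\|p-\mathbf 1_N\|$. Then $\|pq\|\le\nu(1+\nu)$. By (6),

$$\nu^2=\sum_Nq_i^2+\sum_Jp_i^2=\sum_Nq_i+\sum_Jp_i-p^Tq\le\sum_Nq_i+\sum_Jp_i.\tag{11}$$

Let $U_k=[e^{-k-1},e^{-k}]$ and $E_k=\int_{U_k}\nu^2\,d\mu/\mu$ for $k\ge0$. The terms on the right of (11) are derivatives of $\log z_i$ and $\log s_i$. The remark after (10) therefore gives

$$\sum_kE_k\le2m\log(12M^3).\tag{12}$$

It remains to show that $E_k$ decays quickly away from the turns.

*Distance to the solution.* Let $d=x(\mu)-x^\star$, with $\mu\le1$. We claim that

$$\|d\|\le5M^4\mu/\delta.\tag{13}$$

Part (b) gives $\|d\|^2\le4M^4\mu$, which suffices if $\|d\|>\delta$. Otherwise $\bar x=x^\star+Pd$ is feasible by (a). Using smoothness, (2), (a) and (5),

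$$g(\bar x)\le\nabla f_\varepsilon(\bar x)^TPd\le\big(\|PA^Tz\|+\|(I-P)d\|\big)\|Pd\|\le\frac{m\mu}{\delta}\|Pd\|.$$

This is at most $M$, so (b) gives $\|Pd\|^2\le4M^3g(\bar x)$. Hence $\|Pd\|\le4M^4\mu/\delta$. Adding $\|(I-P)d\|\le m\mu/\delta$ proves (13).

*Decay between turns.* Define

$$\eta_{k,i}=\max_{\mu\in U_k}\min\Big\{\frac{s_i^\star}{\mu},\frac{\mu}{s_i^\star}\Big\},\qquad\rho_k=M^5\Big(\sum_i\sqrt{\eta_{k,i}}+\frac{e^{-k/2}}{\delta}\Big).$$

We claim that

$$E_k\le\rho_k\quad\text{whenever }\rho_k\le1.\tag{14}$$

In this case no $s_i^\star$ lies in $U_k$, so $N$ is constant there. Put $v=\mathbf 1-s^\star/s$.

For $i\in N$, (10) gives $|1-v_i|\le3M\eta_{k,i}$. For $i\in J$, part (c) gives $|s_i-s_i^\star|\le2M^2s_i^\star\sqrt{\eta_{k,i}}$. Since $s_i\ge s_i^\star/m$, it follows that

$$|v_i|\le2M^3\sqrt{\eta_{k,i}},\qquad\int_{U_k}p_i\,\frac{d\mu}\mu\le4M^3\sqrt{\eta_{k,i}}\qquad(i\in J).$$

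By (6) and $H\preceq I$,

$$\mu\,v^Tq=(s-s^\star)^T\dot z=d^TH\dot x\le\|d\|\sqrt{m\mu}.$$

Thus $\sum_Nq_i\le\sqrt m\,(\|v-\mathbf 1_N\|+\|d\|/\sqrt\mu)$. Inserting these bounds and (13) into (11) proves (14).

*Summation.* We have $\eta_{k,i}\le e^{1-|k+\log s_i^\star|}$ and $\log(1/\delta)\le m+\log M$. Summing $m+1$ truncated geometric series shows that, for every $L\ge1$,

$$\sum_k\min\{1,(L\rho_k)^{1/4}\}=O(m\log(ML)).\tag{15}$$

By Jensen's inequality and (14),

$$\int_{U_k}\|pq\|^{1/2}\frac{d\mu}\mu\le E_k^{1/4}+E_k^{1/2}\le2\min\{1,\rho_k^{1/4}\}+2E_k.$$

Now (12) and (15) give $\mathcal I=O(m\log M)$. Since $\alpha$ is arbitrary, integrating the tail bound gives the expectation.

*Lower bound.* Take $n=1$, $f=0$ and $\varepsilon$ standard normal. Impose $-x\le1$ and $x\le1+\tau^j$ for $j=1,\dots,m-1$. Let $\alpha=1/4$. With probability at least $1/4$, the good event holds and $\varepsilon<0$, so that $s_j^\star=\tau^j-\tau^{m-1}$.

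Put $L=(12M^3)^3$, which does not depend on $\tau$. For small $\tau>0$, the windows $[s_j^\star/(eL),\,eLs_j^\star]$ with $j\le m-2$ are disjoint subsets of $(0,1]$. By the remark after (10), $q_j$ has logarithmic mean at most $1/3$ on $[s_j^\star,Ls_j^\star]$. The same is true of $p_j$ on $[s_j^\star/L,s_j^\star]$. So $p_j=1/2$ somewhere in $[s_j^\star/L,Ls_j^\star]$, and there $\chi\equiv\|pq\|\ge1/4$.

Since $(1-2p_i)^2=1-4p_iq_i$, (7) gives $|\dot\chi|\le\chi\sqrt{1+4\chi}$. Hence $\chi\ge e^{-\sqrt2}/4$ for one further unit of $\log\mu$. Each window thus contributes a constant to $\mathcal I$. ∎

By John's theorem, every full-dimensional polytope has an affine image between the balls of radius $1$ and $n$. In that position, a standard Gaussian linear objective has $E\,\mathcal I=O(m\log m)$, **whatever the polytope**.

Some dependence on the noise level is unavoidable. For $f(x)=\frac12(x-1)^2$, the constraint $x\le1$ and $\varepsilon=0$, we have $s=z=\sqrt\mu$ and $\mathcal I=\infty$.

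### 4.3 The Euclidean total curvature

Let $\mathcal T$ be the total angle through which the tangent of $x(\mu)$ turns on $0<\mu<\infty$. This is the quantity conjectured to be linear in [9] and shown to be exponential in [1].

**Proposition 3:** If $f$ is linear, then $\mathcal T=O(m^{3/2}(m+\log M)^2)$ on the good event. Consequently, $E\,\mathcal T=O(m^{3/2}(m+\log\kappa)^2)$.

**Proof:** Appendix B.

## 5 Path following and L1 regularization

### 5.1 Reaching the end of the path

Let $f$ be quadratic. Given an estimate $w>0$ of $s(\mu)$, we linearize (2) at $(s,z)=(w,\mu/w)$, as in log-domain methods [16]. The *Newton point* at $(\mu,w)$ solves the linear system

$$\nabla f_\varepsilon(\hat x)+A^T\hat z=0,\qquad\hat s=b-A\hat x,\qquad\hat s/w+w\hat z/\mu=2\cdot\mathbf 1.\tag{16}$$

Its *residual* is $r=\hat s/w-\mathbf 1$. The *leverage* of constraint $i$ is

$$\pi_i(\mu,w)=a_i^T\big(H/\mu+A^T\operatorname{diag}(w)^{-2}A\big)^{-1}a_i\big/w_i^2.$$

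The method in Fig. 1 combines long steps based on a partition [12, 19] with an ellipsoidal test for inactive constraints [20].

---

**procedure** FOLLOW (given $\mu=\mu_0\ge1$ and $w$ with $\|\log(s(\mu)/w)\|\le0.004$)

Set $N=\{1,\dots,m\}$ and **repeat**:

- Remove from $N$ every $i$ with $\pi_i(\mu,w)\le1/(32m^2)$.
- For $\theta\in(0,1]$, let $w^\theta$ be $w$ with its entries in $N$ multiplied by $\theta$. Let $r(\theta)$ be the residual at $(\theta\mu,w^\theta)$.
- Search for $\theta$ with $0.01\le\|r(\theta)\|\le0.03$, as in Appendix C.
- If the search fails, **return** the limit of the Newton point as $\theta\to0$.
- Otherwise replace $\mu$ by $\theta\mu$, and $w$ by the slack $\hat s$ of that Newton point.

Figure 1: Following the noisy central path.

---

**Proposition 4:** On the good event, FOLLOW returns an exact primal-dual solution after $O(m\log(M\mu_0))$ iterations. Each iteration takes polynomially many real arithmetic operations, comparisons and root extractions.

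**Proof:** Appendix C.

For linear programs, inserting (10) into the general theorem of [2] gives $O(m^{3/2}\log M)$ iterations from $\mu=1$. Chubanov [5] also solves linear programs exactly, given bounds on the nonzero entries of a solution. What Proposition 4 adds is a nearly linear count along the central path itself, with quadratic objectives allowed.

### 5.2 The Lasso

Consider minimizing $\frac12\|y-X\beta\|^2+\lambda\|\beta\|_1$, where $X$ has $k$ nonzero columns $X_j$ and $y\sim\mathcal N(\bar y,\sigma^2I_n)$. Rescale $y$, $\beta$ and $\lambda$ together so that $\lambda=\max_j\|X_j\|$. Splitting $\beta=\beta_{\rm pos}-\beta_{\rm neg}$, as in the regularized delta rule of [4], gives the central path

$$x=y-X\beta,\qquad\beta_{{\rm pos},j}(\lambda-X_j^Tx)=\beta_{{\rm neg},j}(\lambda+X_j^Tx)=\mu.$$

This is (2) with $f(x)=\frac12\|x-\bar y\|^2$, $\varepsilon=\bar y-y$, and the constraints $\pm X_j^Tx\le\lambda$. Normalizing the rows does not change $p$ or $q$. Our assumptions then hold with

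$$\kappa=\max\{2k,\ n,\ \|\bar y\|,\ \sigma\sqrt n,\ 1/\sigma\}.$$

So the noise already present in the responses gives $E\,\mathcal I=O(k\log\kappa)$ for *every* design matrix. By comparison, the smoothed analysis of the regularization path in [13] perturbs the design.

A starting point for FOLLOW is explicit. The ratios $s_i/b_i$ come in pairs $1\pm u_j$, and comparing barrier values at $x(\mu)$ and $0$ gives $-\mu\sum_j\log(1-u_j^2)\le\frac12\|y\|^2$. Hence $w=b$ and $\mu_0=10^6(1+\|y\|^2)$ will do.

## 6 Conclusions

Gradient noise alone straightens the central path, even though it leaves every near-degeneracy of the feasible set in place. Our bounds on the Sonnevend curvature match up to a logarithm. We do not know whether that logarithm is needed, and we do not expect the exponent in Proposition 3 to be sharp. The results concern the path for one draw of the noise, under linear constraints. Curved constraints, and iterates that see fresh noise at every step, are not covered.

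## Appendix A: Proof of Proposition 1

Note that $Y\ge8$ and $m,n,\kappa\le Y/4$. Assumptions 1–3 give $\|x^\star\|\le\kappa(\kappa+\|\varepsilon\|)$ and $g(0)\le(\kappa+\|\varepsilon\|)\|x^\star\|$. Thus $\|x^\star\|\le Y^2$ if $\|\varepsilon\|\le2Y$, and $g(0)\le Y^3$ if $\|\varepsilon\|<Y$.

The optimal value $\psi(\varepsilon)$ is concave, and every solution is a supergradient. On any line, $\psi$ has only countably many kinks. By Assumption 4, almost surely all its partial derivatives exist, and then $x^\star$ is unique. We work on this Borel set, where the events below are Borel.

We will discard four events, each of probability at most $\kappa/Y=\alpha/4$. The first is $\|\varepsilon\|\ge Y$.

**Two facts about lines.** The first is the weak-type maximal inequality.

**(F1)** If $F$ is monotone with range in an interval of length $\ell$, then $|F(t+h)-F(t)|\le|h|/\gamma$ for all $h$, except for $t$ in a set of measure at most $10\ell\gamma$.

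Indeed, each exceptional $t$ is the centre of an interval whose length is less than $2\gamma$ times the variation of $F$ across it. Vitali's covering lemma gives the bound.

For the second, write a line as $\varepsilon_t=v+ta$, with $\|a\|=1$ and $v\perp a$. Choose any solution $x_t$ at each $t$. Then $a^Tx_t$ is nonincreasing and integrates to $\psi(\varepsilon_t)$.

**(F2)** If $|a^T(x_{t+h}-x_t)|\le L|h|/\gamma$ for $|h|\le\gamma$, then for all $x\in K$,

$$|a^T(x-x_t)|\le g(x)/\gamma+\sqrt{2Lg(x)/\gamma}.$$

Here $g$ is the gap at $\varepsilon_t$. To see this, note that

$$f_{\varepsilon_t}(x)+ha^Tx\ge\psi(\varepsilon_{t+h})\ge\psi(\varepsilon_t)+ha^Tx_t-Lh^2/(2\gamma).$$

So $|a^T(x-x_t)|\le g(x)/h+Lh/(2\gamma)$ for $0<h\le\gamma$, and we optimize over $h$.

**Step 1: part (a).** By Carathéodory's theorem, some multiplier has linearly independent support. Fix an independent set $B$, and consider the noise vectors for which $B$ is such a support. Take two of them, with solutions $x,x'$, and let $\Delta=\nabla f(x')-\nabla f(x)$. Then $x'-x\in\ker A_B$ and $P\Delta=-P(\varepsilon'-\varepsilon)$. Co-coercivity of $\nabla f$ gives

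$$\|P(\varepsilon'-\varepsilon)\|^2\le\|\Delta\|^2\le\Delta^T(x'-x)=-(\varepsilon'-\varepsilon)^T(x'-x).\tag{17}$$

If $Pa_i\ne0$ and $\varepsilon'-\varepsilon=tPa_i/\|Pa_i\|$, then (17) yields $|s_i(x')-s_i(x)|\ge|t|\,\|Pa_i\|$. So the event $s_i^\star<\delta\|Pa_i\|$ meets each line of this direction in length at most $\delta$.

For $j\in B$, let $u_j$ be the unit vector in the row space of $A_B$ that is orthogonal to the other rows and has $u_j^Ta_j>0$. If $\varepsilon'-\varepsilon=tu_j$, then (17) forces $\Delta=0$. Hence $z_j^\star u_j^Ta_j=-u_j^T(\nabla f(x^\star)+\varepsilon)$ changes by $-t$. So the event $z_j^\star u_j^Ta_j<\delta$ also has line sections of length at most $\delta$.

The union of these events over all $B$ has probability at most $m2^m\kappa\delta\le\kappa/Y$. Outside it, (a) follows from the identity

$$(I-P)(x-x^\star)=-\sum_{j\in B}s_j(x)\,u_j/(u_j^Ta_j).$$

**Step 2: part (b).** Let $a$ be a coordinate vector and $\|v\|<Y$. Apply (F1) with $\gamma=Y^{-6}$ to $F(t)=a^Tx_t$ on $|t|\le Y+1$, extended by constants. Its range has length at most $2Y^2$. Over all coordinates, the exceptional probability is at most $20n\kappa Y^{-4}\le\kappa/Y$. Elsewhere, (F2) with $L=1$ gives (b).

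Call $\varepsilon$ *tame* if $\|\varepsilon\|<Y$ and (a) and (b) hold.

**Step 3: along a line, a slack occupies few scales.** Fix $i$ and a line $\varepsilon_t=v+ta_i$ with $\|v\|<Y$. Let $x^0=x_{-Y}$, $s^0=s(x^0)$ and $Q=Y^{20}/\delta^2$. We claim:

> At every tame point of the line, $s_i^\star$ is either zero or within a factor $Q$ of one of the numbers $1,s_1^0,\dots,s_m^0$.

Let $\varepsilon_t$ be tame and put $d=x^0-x^\star$. Optimality of $x^0$ at $\varepsilon_{-Y}$ gives

$$0\le g(x^0)\le(t+Y)(s_i^\star-s_i^0)\le2Ys_i^\star.$$

In particular $s_i^0\le s_i^\star$, so the claim holds if $s_i^0\ge s_i^\star/2$. Otherwise $s_i^\star<2|a_i^Td|\le4Y^2$, and the claim holds if $s_i^\star\ge1/Q$.

In the remaining case $g(x^0)\le2\delta^2Y^{-19}$, so (b) gives $\|d\|\le\delta/4$. By (a),

$$\frac{s_i^\star}2<|a_i^Td|\le\|(I-P)d\|+\|Pa_i\|\|d\|\le\frac{z^{\star T}s^0}{\delta}+\frac{s_i^\star}4.$$

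Therefore

$$\delta s_i^\star/4<z^{\star T}s^0\le g(x^0)\le2Ys_i^\star.$$

Choose $j\in B$ with the largest $s_j^0$. Since $z_j^\star\ge\delta$ and $\mathbf 1^Tz^\star\le z^{\star T}b\le g(0)\le Y^3$, we have $\delta s_j^0\le z^{\star T}s^0\le Y^3s_j^0$. So $s_i^\star/s_j^0\in[\delta/(2Y),\,4Y^3/\delta]$, which proves the claim.

**Step 4: part (c).** On the same line, $\phi(t)=s_i(x_t)$ is nonnegative and nondecreasing. Let $\mathcal S$ be the union of the intervals of radius $1+\log Q$ centred at the logarithms of the positive numbers among $1,s_1^0,\dots,s_m^0$. Since $Q=4^mY^{24}$,

$$|\mathcal S|\le2(m+1)(1+\log Q)\le Y^3.$$

This is where the exponentially small $\delta$ becomes a polynomial cost.

Let $F(t)=|\mathcal S\cap(-\infty,\log\phi(t))|$ and $\gamma=Y^{-7}$. By (F1), outside a set of measure $20Y^3\gamma$ we have $|F(t+h)-F(t)|\le|h|/(2\gamma)$ for all $h$.

Take such a $t$ that is tame and has $\phi(t)>0$. By Step 3, $\mathcal S$ contains the unit neighbourhood of $\log\phi(t)$. For $|h|\le\gamma$, the increment of $F$ is at most $1/2$ in size, so it equals the increment of $\log\phi$. Exponentiating,

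$$|\phi(t+h)-\phi(t)|\le\phi(t)\,|h|/\gamma\qquad(|h|\le\gamma).$$

The same inequality holds where $\phi(t)=0$, except within $\gamma$ of the end of the half-line $\{\phi=0\}$. Now (F2) with $L=s_i^\star$ gives (c). Summed over $i$, the exceptional probability is at most $m\kappa(20Y^3+1)\gamma\le\kappa/Y$. ∎

## Appendix B: Proof of Proposition 3

Write $c=\nabla f_\varepsilon$. Uniqueness of $x^\star$ forces $c\ne0$. It also forces $P=0$, since by (a) a short move in $\ker A_B$ would stay optimal.

*Eccentricity.* For $\mu\le1$, (8) and (a) bound the semi-axes of the Dikin ellipsoid above by $3m\mu/\delta$, and (10) bounds them below by $\mu/(3M\sqrt m)$. For $\mu\ge1$, they lie between $1/(2M\sqrt m)$ and $\kappa$, by (9) and Assumption 3. So the ratio of longest to shortest axis never exceeds $\Lambda=M^2/\delta$.

*A local bound.* Parametrize the path by $t=1/\mu$, and fix $t_0\ge0$, with point $x_0$ and matrices $S,G$. Let $\Pi$ be the orthogonal projector onto the range of $S^{-1}A$, and put $w=S^{-1}AG^{-1}c$. Then $\|w\|\le\min\{\sqrt m/t_0,M\}$. In terms of $u=-S^{-1}A(x-x_0)$, equation (2) reads

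$$u=(t-t_0)w+\Pi\frac{u^2}{\mathbf 1+u}.$$

For complex $t$ with $|t-t_0|\le R\equiv1/(8\|w\|)$, the right side is a contraction of the complex ball $\|u\|\le1/4$. So $x(t)$ extends holomorphically to this disc.

By Cauchy's estimate, $dx/dt$ has $G$-norm at most $4\|w\|$ on the disc of radius $R/2$. At $t_0$ its $G$-norm is $\|w\|$. Its Euclidean norm on that disc is thus at most $4\Lambda$ times its value at $t_0$.

Let $\omega$ be uniform on the unit sphere, and let $\hat v$ be the unit tangent at $t_0$. By Jensen's formula, $\omega^Tdx/dt$ has at most $\log_2(4\Lambda/|\omega^T\hat v|)$ zeros within $R/4$ of $t_0$. By Crofton's formula, the total curvature of an arc is $\pi$ times the expected number of such zeros on it. Each arc $|t-t_0|\le R/4$ therefore has curvature $O(\log(n\Lambda))=O(\log\Lambda)$.

Each $U_k$ is covered by $O(\sqrt m)$ such arcs, and the range $\mu\ge1$ by $O(\sqrt m\log M)$.

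*A bound between turns.* By (7), the tangent turns at rate at most $2\Lambda\|pq\|/\|p\|$ per unit of $\log\mu$. Since some constraint is active, $N\ne\emptyset$, and so $\|p\|\ge1-\nu$. Also $\|pq\|\le(1+\nu)\min\{\nu,\|p\|\}$. Hence the rate is at most $6\Lambda\nu$, and the curvature on $U_k$ is at most $6\Lambda\sqrt{E_k}$.

Combining the two bounds with (14), the curvature on $U_k$ is

$$O(\sqrt m\log\Lambda)\cdot\min\{1,(\Lambda^2\rho_k)^{1/4}\}.$$

By (15), $\mathcal T=O(m^{3/2}\log^2\Lambda)$, and $\log\Lambda=O(m+\log M)$. The expectation follows by integrating over $\alpha$. ∎

## Appendix C: Proof of Proposition 4

*Newton points.* Let $\zeta=\log(s(\mu)/w)$. Both (2) and (16) satisfy the same stationarity and slack equations, so $(s-\hat s)^T(z-\hat z)\ge0$. This says

$$\|\sinh\zeta-r\|\le\|\cosh\zeta-\mathbf 1\|.$$

Put $D^2=\sum_i(2\cosh\zeta_i-2)\ge\|\zeta\|^2$. Squaring gives $D^2\le2r^T\sinh\zeta\le2\|r\|(D+D^2/2)$. Thus $\|\zeta\|\le2\|r\|/(1-\|r\|)$ when $\|r\|<1$. Taylor expansion gives $\|\zeta-r\|\le0.6\|\zeta\|^2$ when $\|\zeta\|\le1/2$. Together,

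$$\|\zeta-r\|\le3\min\{\|\zeta\|,\|r\|\}^2\quad\text{if this minimum is at most }0.1.\tag{18}$$

After an accepted step, the new error is $\|\zeta-\log(\mathbf 1+r)\|\le4\|r\|^2<0.004$. The starting condition is therefore preserved.

*The search.* Multiply the last $m$ equations of (16), taken at $(\theta\mu,w^\theta)$, by $\theta$. They become affine in $\theta$. We have $r_i=1-w_i\hat z_i/\mu$ for $i\in N$, and $r_i=\hat s_i/w_i-1$ otherwise. By Cramer's rule, $\|r(\theta)\|=0.02$ is a polynomial equation $\sum_jc_j\theta^j=0$ of degree at most $2m$. Its coefficients can be found by interpolation, and they are not all zero because $\|r(1)\|<0.02$.

At a positive root, the largest monomial is at most $2m$ times another in absolute value. So the root is within a factor $2m$ of some $|c_j/c_k|^{1/(k-j)}$ with $j<k$ and $c_jc_k\ne0$. The search tests geometric grids of ratio $1+1/(200m)$ extending a factor $4m$ on each side of these numbers, keeping only $\theta\le1$.

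The error $\zeta(\theta)$ has derivative $p-\mathbf 1_N$ in $\log\theta$, of norm at most $\sqrt m$. By (18), if there is a root in $(0,1]$, the grid point just below it is accepted.

If the search fails, then $\|r\|<0.02$ on all of $(0,1]$. The vectors $\hat s$ and $\hat z$ are then positive, bounded and rational in $\theta$, and $\hat s\hat z\to0$. Since $H+A^TA\succ0$, the point $\hat x$ converges as well. The limit satisfies the KKT conditions.

*Leverages.* Let $\pi_i=\pi_i(\mu,s(\mu))\le1$. The computed leverage is within a factor $2$ of it. Applying (c) to the points in (8), and using $s_i^\star\le ms_i$, gives $\sqrt{\pi_i}\le3M^3z_i+\sqrt{3M^3z_i}$. Hence

$$\pi_i\le12M^3z_i.$$

An index that stays in $N$ has $\pi_i\ge1/(64m^2)$, and so $z_i\ge M^{-4}$.

On the other hand, (5) shows that $d=x-x^\star$ has $d^TGd\le2m+m+m^2\le4m^2$. So $|1-s_i^\star/s_i|\le2m\sqrt{\pi_i}$. An index removed from $N$ has $\pi_i\le1/(16m^2)$, and hence $s_i^\star\ge s_i/2$. By (5), its slack can afterwards fall by a factor of at most $2m$.

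*Counting steps.* For an accepted step from $\mu$ to $\theta\mu$, let $\xi_i$ be the change along the exact path in $\log z_i$ if $i\in N$, and in $\log s_i$ otherwise. Up to the signs of its entries, $\xi$ equals $\zeta(\theta)-\zeta(1)$. By (18), $0.005\le\|\xi\|\le1$.

The inequality $(s(\mu)-s(\theta\mu))^T(z(\mu)-z(\theta\mu))\ge0$ reads

$$\sum_i\big(e^{\xi_i}+\theta e^{-\xi_i}\big)\le m(1+\theta).$$

Using $e^{\xi_i}\ge1+\xi_i+\xi_i^2/3$ and $e^{-\xi_i}\ge1-\xi_i$, we get $-\sum_i\xi_i\ge\|\xi\|^2/3$. Each step thus contributes at least a positive constant.

For each $i$, the sum of $-\xi_i$ over the steps telescopes. By (9) and the leverage bounds, it is at most $\log(2eM^5\mu_0)$ while $i\in N$, and at most $\log(2m)$ afterwards. There are therefore $O(m\log(M\mu_0))$ accepted steps. ∎
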